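\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\cum}{\mathrm{cum}}

\begin{document}

\title{\bf When Do Strong Factors Reveal Weak Ones\\ in Tensor Factor Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Tucker factor model for a $d$-way panel with sides of order $N$ can be estimated in polynomial time when its weakest factor has strength above $N^{d/4}$, although $\sqrt N$ is enough statistically. We ask what happens when strong and weak factors occur together. For every core tensor of bounded size, the answer is governed by an effective strength, defined by a finite-dimensional minimization. When it exceeds a power of $\log N$, an algorithm that interpolates between tensor PCA and alternating least-squares finds the ranks and estimates all loadings at the minimax rate, without knowing the core. When it is below a negative power of $\log N$, no low-degree polynomial is consistent, even if the core is known. We also characterize the attainable error when only some factors can be recovered. One strong factor closes the statistical--computational gap for almost every configuration of the weak ones, and two components that cannot be estimated separately can become estimable together.
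\end{abstract}

\noindent\textbf{Keywords:} tensor factor models, weak factors, core tensor, alternating least-squares, statistical--computational gap, low-degree polynomials.

\section{Introduction}

Economic panels are seldom driven by factors of equal strength. A market or business-cycle factor typically dominates, while sectoral and regional factors are much weaker. In a two-way panel with independent errors, the strong factors do not change the order of magnitude at which a weak one becomes estimable; see Onatski (2012) for the weak-factor asymptotics. A panel with three or more dimensions is different. Projecting it on the loadings of a strong factor leaves a tensor of lower order, in which weak factors may be easier to find.

Babii, Ghysels, and Pan (2022), henceforth BGP, study two estimators of the Tucker factor model. They show that tensor PCA (TPCA) is rate-optimal for strong factors. For weak factors they use alternating least-squares (ALS), assuming that all strengths are of the same order. Strength is summarized by $\delta$, the smallest nonzero singular value among the matricizations. With sides of order $N$, their guarantee needs $\delta\gg N^{d/4}$, and their Remark 3.4 points to a computational gap below that level. Their simulation design, however, has two factors that share a loading vector. If the first is strong, projecting on that vector turns the search for the second into a matrix problem, which has no such gap. This suggests our question: \emph{for which core tensors can the weak factors be estimated in polynomial time?}

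Existing theory for the Tucker model treats the worst core with a given $\delta$. For $d=3$, Zhang and Xia (2018) show that $\delta\gg\sqrt N$ suffices statistically and $\delta\gg N^{3/4}$ computationally, and that the second exponent cannot be improved in the worst case under a planted clique hypothesis. Zhou and Chen (2025) allow arbitrary condition numbers, and Kumar et al.\ (2025) allow approximately low ranks, both at the scale $N^{3/4}$. The scale $N^{d/4}$ is also where TPCA has its phase transition; see Ben Arous, Huang, and Huang (2021) and Lebeau, Chatelain, and Couillet (2024). Low-degree lower bounds for estimating a single spike appear in Kunisky, Moore, and Wein (2024) and Fu and Sohn (2026).

The closest work on how one signal helps another concerns particular models. Richard and Montanari (2014) study a spiked tensor with side information. Sarao Mannelli et al.\ (2020) and Tabanelli et al.\ (2025) study a spiked tensor observed together with a spiked matrix that shares its latent vectors. Sequential recovery is also the theme of the staircase phenomenon of Abbe, Boix-Adser\`a, and Misiakiewicz (2023). We know of no earlier threshold that applies to an arbitrary core.

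We give such a threshold, up to logarithmic factors. We (a) define an effective strength $\kappa$ for any core, whose entries may have arbitrary and unrelated orders of magnitude; (b) give a spectral algorithm that attains the minimax rate when $\kappa\ge(\log N)^{d/2}$; (c) prove that polynomials of degree $D$ fail when $\kappa\le cD^{-(d-1)/4}$; and (d) extend both bounds to partial recovery. Part (c) is a theorem about polynomial estimators. It is the customary evidence of computational hardness, and we do not claim a lower bound for all polynomial-time algorithms.

The threshold is not a rule for recovering factors one after another. A component too weak to be estimated by any method can supply a vanishing correlation that unlocks another component. As a result, two cores whose matricizations have asymptotically the same singular values can lie on opposite sides of the threshold.

Section~\ref{sec:model} defines the effective strength. Section~\ref{sec:alg} presents the estimator and its rates, and Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:examples} evaluates the threshold in examples, and Section~\ref{sec:end} offers closing comments. All theorems and propositions are proved in the Appendix.

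\paragraph{Notation:} The mode-$j$ matricization of a tensor $\mathbf A$ is $\mathbf A_{(j)}$, the mode-$j$ product is $\times_j$, and the outer product is $\circ$. Kronecker products $\bigotimes_{l\ne j}$ are ordered to agree with the matricization. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $s_r(A)$ for the $r$th singular value, and $\preceq$ for the semidefinite order. Projections are orthogonal, and $P_A$ projects on the columns of $A$. When taking leading singular vectors, we omit those with singular value zero. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may change between occurrences. They do not depend on the dimensions, the core, or the loadings unless stated.

\section{Tensor Factor Models with Unequal Strengths}\label{sec:model}

We observe
\begin{equation}\label{eq:model}
\Y=\X+\U,\qquad \X=\G\times_1\Lambda_1\cdots\times_d\Lambda_d\in\R^{N_1\times\dots\times N_d},
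\end{equation}
where $\Lambda_j\in\R^{N_j\times R_j}$ and $\G_{(j)}$ has rank $R_j\le R$. We call every $\Lambda_j$ a loading matrix, including the one for the time mode. The order $d\ge2$ and the bound $R$ are fixed. We put $N=\max_jN_j$ and suppose that $\min_jN_j\ge N^{c_0}$ for a fixed $c_0>0$. All results hold for sufficiently large $N$. The core may depend on $N$ in any way. Its conventional strength is $\delta=\min_js_{R_j}(\G_{(j)})$.

\begin{definition}\label{def:kappa}
An overlap profile is a tuple $Q=(Q_1,\dots,Q_d)$ of symmetric matrices with $N_j^{-1/2}I_{R_j}\preceq Q_j\preceq I_{R_j}$. Its gain is
\[
\rho(Q)=\max_{1\le j\le d}\frac1{\sqrt{N_j}}\Big\|(Q_j^{-1}-I)^{1/2}\,\G_{(j)}\bigotimes_{l\ne j}Q_l^{1/2}\Big\|.
\]
An eigenvector of $Q_j$ is hidden if its eigenvalue is at most $1/2$, and visible otherwise. The effective strength of $\G$ is
\[
\kappa=\min\{\rho(Q):\ \text{some $Q_j$ has a hidden eigenvector}\}.
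\]
With $\Pi_j$ the projection on the visible eigenvectors of $Q_j$, the hidden energy is
\[
h(Q)=\|\G-\G\times_1\Pi_1\cdots\times_d\Pi_d\|_{\rm F}^2,\qquad H(t)=\sup\{h(Q):\rho(Q)\le t\}.
\]
\end{definition}

The minimum exists by compactness. The function $H$ is nondecreasing, vanishes for $t<\kappa$, and is at least $\delta^2$ for $t\ge\kappa$.

\begin{remark}
The following heuristic motivates the definition. Suppose that we have projections $P_l$ with overlaps $Q_l=\Lambda_l^\top P_l\Lambda_l$. Applying them in all modes but $j$ leaves the signal-to-noise matrix $\Sigma_j=\G_{(j)}(\bigotimes_{l\ne j}Q_l)\G_{(j)}^\top/N_j$, from which one expects the new overlap $\Sigma_j(I+\Sigma_j)^{-1}$. The condition $\rho(Q)\le1$ says that the new overlaps do not exceed the old ones, so that learning is stuck. This recursion is the analogue of the state evolution of approximate message passing; see Lesieur et al.\ (2017). Our results show that it describes efficient estimation for every core if it is given the floor $N_j^{-1/2}$, although a random vector has overlap only $N_j^{-1}$. For a single spike, this scale appears in the initialization of Anandkumar et al.\ (2017).
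\end{remark}

\section{Partially Projected PCA}\label{sec:alg}

We first describe the algorithm and bound its error for an arbitrary core. We then show that two ALS steps give the optimal rate when $\kappa$ is large.

\subsection{The Algorithm}

To estimate the loadings in mode $j$, TPCA projects none of the other modes, and ALS projects all of them. We try every subset of the other modes and keep the span of the results. Partial projections in one fixed order are used in the sequentially truncated SVD of Vannieuwenhoven, Vandebril, and Meerbergen (2012). Each round below works on blocks of the panel that no earlier round has used.

\medskip
\noindent\textbf{Algorithm 1.} Input: $\Y$ and $R$. Put $L=\lceil dR\log_2N\rceil$.
\begin{enumerate}
\item In every mode, assign each index independently and uniformly to one of $L$ groups, labeled modulo $L$. Set $P^{(0)}_{j,a}=0$ for each mode $j$ and group $a$.
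\item For rounds $k=1,\dots,L$ and for $a=1,\dots,L$, take the block of $\Y$ with groups $(a_1,\dots,a_d)=(a+k,a,\dots,a)$. For each mode $j$:
\begin{enumerate}
\item for every $T\subseteq\{1,\dots,d\}\setminus\{j\}$, multiply the block by $P^{(k-1)}_{l,a_l}$ in the modes $l\in T$, and compute the $R$ leading left singular vectors of the mode-$j$ matricization;
\item let $P^{(k)}_{j,a_j}$ be the projection on the span of all these vectors.
\end{enumerate}
\item Let $\hat P_j$ be the block-diagonal projection with blocks $P^{(L)}_{j,a}$, $1\le a\le L$. Return $\hat P_1,\dots,\hat P_d$ and $\hat\X=\Y\times_1\hat P_1\cdots\times_d\hat P_d$.
\end{enumerate}

Every group of every mode is updated exactly once per round. The algorithm computes $O(\log^2N)$ singular value decompositions. It does not use the core, the exact ranks, or the error variance.

\subsection{Convergence Rates}

\begin{assumption}\label{as:load}
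For every $j$, $\|\Lambda_j^\top\Lambda_j-I\|\le\frac12N_j^{-1/4}$, and each row of $\Lambda_j$ has squared norm at most $N_j^{-3/4}$.
\end{assumption}

\begin{assumption}\label{as:err}
The entries of $\U$ are i.i.d.\ draws from a fixed sub-Gaussian distribution with mean zero and variance one.
\end{assumption}

Assumption~\ref{as:load} is weaker than the orthonormality and coherence conditions that BGP use for inference. Unit variance is a normalization. In this section the loadings are nonrandom, and we put $t_N=(\log N)^{d/2}$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:load} and~\ref{as:err}, for every core $\G$, with probability at least $1-1/N$,
\[
\|\hat\X-\X\|_{\rm F}^2\lesssim H(t_N)+t_N^2N.
\]
\end{theorem}

No condition is placed on strengths, eigenvalue gaps, or condition numbers. Up to a logarithmic factor, the second term is the usual cost of estimating the loadings. The first term accounts for the factors that are missed.

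\subsection{Refinement by Alternating Least-Squares}

Let $\hat R_j$ count the singular values of $\Y_{(j)}\bigotimes_{l\ne j}\hat P_l$ above $\sqrt N(\log N)^{d/2-1/4}$. An ALS step replaces each projection $P_j$ by the projection on the $\hat R_j$ leading left singular vectors of $\Y_{(j)}\bigotimes_{l\ne j}P_l$. Let $\tilde P_1,\dots,\tilde P_d$ result from two such steps started at $\hat P_1,\dots,\hat P_d$, and put $\tilde\X=\Y\times_1\tilde P_1\cdots\times_d\tilde P_d$.

\begin{theorem}\label{thm:als}
Let Assumptions~\ref{as:load} and~\ref{as:err} hold, with $N_j\asymp N$ for all $j$. If $\kappa\ge t_N$, then with probability at least $1-1/N$, for all $j$,
\[
\hat R_j=R_j,\qquad \|\tilde P_j-P_{\Lambda_j}\|_{\rm F}^2\lesssim\frac N{\delta^2}=o(1),\qquad \|\tilde\X-\X\|_{\rm F}^2\lesssim N.
\]
\end{theorem}

\begin{remark}
The rate $N/\delta^2$ is that of BGP, Theorem 3.2, and is the minimax rate of Zhang and Xia (2018). Proposition~\ref{prop:bounds} shows that $\delta/N^{d/4}\lesssim\kappa\lesssim\delta/\sqrt N$. The strength condition of Theorem~\ref{thm:als} therefore contains the known one up to a logarithmic factor, and it can improve on it by the factor $N^{(d-2)/4}$.
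\end{remark}

\section{Computational Limits}\label{sec:lower}

We now let the core be known. The entries of $\Lambda_j$ are $N(0,1/N_j)$, the entries of $\U$ are $N(0,1)$, and all are independent. These loadings satisfy Assumption~\ref{as:load} with probability tending to one, so the results of Section~\ref{sec:alg} apply conditionally on them. For a random array $\xi$, put
\[
\mathrm{MSE}_D(\xi)=\inf_f\E\|f(\Y)-\xi\|_{\rm F}^2,
\]
where the entries of $f$ are polynomials of degree at most $D$. Failure at degrees well above $\log N$ is commonly read as evidence against all efficient algorithms; see Schramm and Wein (2022).

\begin{theorem}\label{thm:lower}
There is $c_*=c_*(d,R)>0$ such that the following holds for every core and every $1\le D\le\min_jN_j/4$. Let $Q$ be an overlap profile with $\rho(Q)\le c_*$ and $Q_j\succeq\sqrt{D/N_j}\,I$ for all $j$. Then $\mathrm{MSE}_D(\X)\ge h(Q)/2$, and $\mathrm{MSE}_D(\Lambda_j\Lambda_j^\top)\ge1/2$ for every mode $j$ with a hidden eigenvector. Consequently,
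\[
\mathrm{MSE}_D(\X)\ge\tfrac12H\big(c_*D^{-(d-1)/4}\big),
\]
and $\max_j\mathrm{MSE}_D(\Lambda_j\Lambda_j^\top)\ge1/2$ whenever $\kappa\le c_*D^{-(d-1)/4}$.
\end{theorem}

The target $\Lambda_j\Lambda_j^\top$ equals $P_{\Lambda_j}$ up to a vanishing error, so the bound is not caused by an ambiguity of signs or rotations.

Take $D=\lceil\log^2N\rceil$. Theorems~\ref{thm:als} and~\ref{thm:lower} then locate the threshold for full recovery at $\kappa=1$, up to powers of $\log N$. For partial recovery, Theorems~\ref{thm:upper} and~\ref{thm:lower} involve the same function $H$, at arguments that differ by a power of $\log N$.

\begin{remark}
The first statement is sharper than its consequences. For a rank-one core and $N_j=N$, the choice $Q_j=\sqrt{D/N}$ rules out degree $D$ when $\delta\le c_*N^{d/4}D^{-(d-2)/4}$. This is the familiar trade-off for a single spike; cf.\ Kunisky, Moore, and Wein (2024).
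\end{remark}

\section{Examples}\label{sec:examples}

In this section $N_j\asymp N$, and $\mathbf e_{r_1\dots r_d}$ is the tensor whose only nonzero entry is a one at the indicated position. Let unit vectors $v_1,\dots,v_d$ maximize $\langle\G,v_1\circ\dots\circ v_d\rangle$, and let $\sigma_*$ be the maximum. They describe the dominant factor. For a set $S$ of modes, let $\G^S$ be the contraction of $\G$ with $v_l$ in every mode $l\notin S$, and put
\[
\mu_m=\min_j\ \max_{S\ni j,\,|S|=m}s_{R_j}(\G^S_{(j)}),\qquad 2\le m\le d.
\]

\begin{proposition}\label{prop:bounds}
For every core and every $2\le m\le d$,
\[
\min\Big\{\frac{\sigma_*}{N^{d/4}},\frac{\mu_m}{N^{m/4}}\Big\}\lesssim\kappa\lesssim\min\Big\{\frac{\sigma_*}{N^{d/4}},\frac\delta{\sqrt N}\Big\}.
\]
\end{proposition}

Since $\mu_d=\delta\lesssim\sigma_*$, we always have $\kappa\gtrsim\delta/N^{d/4}$. This is the exact order if $d=2$, or if all strengths are comparable as in BGP's analysis of ALS. Any improvement thus needs both a tensor and unequal strengths.

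\subsection{Shared Loadings}

Let $\G=\sigma_1\mathbf e_{1\dots1}+\sigma_2\mathbf e_{2\dots21\dots1}$ with $\sigma_1>\sigma_2>0$. The second factor has its own loadings in $m\ge2$ modes and shares those of the first in the rest. Then
\[
\kappa\asymp\min\{\sigma_1/N^{d/4},\ \sigma_2/N^{m/4}\}.
\]
Indeed, $\sigma_*=\sigma_1$ and $\mu_m=\sigma_2$. The remaining upper bound comes from $Q_j=\mathrm{diag}(1,N_j^{-1/2})$ in those $m$ modes and $Q_j=1$ in the others. When the first factor is strong, the threshold for the second is $N^{m/4}$. The design in Section 5.1 of BGP has $d=3$ and $m=2$, so one strong factor removes its gap.

\subsection{One Strong Factor and Generic Weak Factors}

Let $\G=\sigma_1\mathbf e_{1\dots1}+\sigma_2\mathbf W$, where $\mathbf W\in\R^{R\times\dots\times R}$ is fixed, $R\ge2$, $\sigma_1\asymp N^{d/2}$, and $0<\sigma_2=o(\sigma_1)$. Then $v_j\to\pm e_1$. For $|S|=2$ it follows that
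\[
\G^S/\sigma_2=\theta e_1e_1^\top\pm W_S+o(1),\qquad|\theta|\to\infty,
\]
where $W_S$ is the slice of $\mathbf W$ with the other indices equal to one. For almost every $\mathbf W$, each $W_S$ is invertible after deleting its first row and column. The Schur complement formula then shows that $(\G^S/\sigma_2)^{-1}$ is bounded. Hence $\mu_2\gtrsim\sigma_2\gtrsim\delta$, with constants depending on $\mathbf W$.

Theorem~\ref{thm:als} therefore applies as soon as $\delta\ge C_{\mathbf W}t_N\sqrt N$. For every order $d$ and almost every $\mathbf W$, the weak factors can be computed down to the statistical threshold, up to a logarithmic factor.

\subsection{Components That Are Estimable Only Together}

Start from the BGP design with $\sigma_1,\sigma_2\asymp N^{3/2}$ and add two weak entries:
\begin{equation}\label{eq:pair}
\G=\sigma_1\mathbf e_{111}+\sigma_2\mathbf e_{122}+a\,\mathbf e_{212}+b\,\mathbf e_{233},\qquad a=N^\alpha,\quad b=N^\beta,
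\end{equation}
where $1/4<\alpha<1/2<\beta<3/4$ are fixed. Without $b$, the entry $a$ puts energy $o(N)$ on an unknown vector in $\R^N$, which is too little for any method to estimate it consistently. Without $a$, the entry $b$ is a three-way spike below the threshold $N^{3/4}$.

\begin{proposition}\label{prop:pair}
For the core \eqref{eq:pair} with $N_1=N_2=N_3=N$, we have $ab/(4N)\le\kappa^2\le2ab/N$.
\end{proposition}

All loadings are therefore estimable at the rate $N/\delta^2$ when $\alpha+\beta>1$, and low-degree polynomials fail when $\alpha+\beta<1$. Intuitively, the entry $a$ yields a vector with correlation $a/\sqrt N\to0$ with the new loading in mode one. Contracting with that vector turns the entry $b$ into a matrix spike of strength $ab/\sqrt N$. Notice that $\delta=b$ for every $\alpha$, and that $a$ changes each singular value of each matricization only by a factor $1+o(1)$.

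\section{Conclusion}\label{sec:end}

The smallest singular value describes the statistical difficulty of a tensor factor model. Its computational difficulty also depends on how the core links weak factors to strong ones. The effective strength measures this for every core of bounded size, and partially projected PCA reaches the resulting low-degree limit up to logarithmic factors. We have not determined what happens inside the logarithmic window. Growing ranks, dependent errors, and a version of the algorithm without sample splitting also remain open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abbe, E., E. Boix-Adser\`a, and T. Misiakiewicz (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. \emph{COLT}.
\item Anandkumar, A., Y. Deng, R. Ge, and H. Mobahi (2017). Homotopy analysis for tensor PCA. \emph{COLT}.
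\item Babii, A., E. Ghysels, and J. Pan (2022). Tensor PCA for factor models. arXiv:2212.12981, revised version.
\item Ben Arous, G., D. Z. Huang, and J. Huang (2021). Long random matrices and tensor unfolding. arXiv:2110.10210.
\item Fu, D., and Y. Sohn (2026). Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.
\item Kumar, S., X. Luo, H. Xu, C. M. Madrid Padilla, O. H. Madrid Padilla, and D. Wang (2025). Optimal bias-variance tradeoff in matrix and tensor estimation. arXiv:2509.17382.
\item Kunisky, D., C. Moore, and A. S. Wein (2024). Tensor cumulants for statistical inference on invariant distributions. \emph{FOCS}.
\item Lebeau, H., F. Chatelain, and R. Couillet (2024). A random matrix approach to low-multilinear-rank tensor approximation. arXiv:2402.03169.
\item Leonov, V. P., and A. N. Shiryaev (1959). On a method of calculation of semi-invariants. \emph{Theory of Probability and Its Applications} 4, 319--329.
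\item Lesieur, T., L. Miolane, M. Lelarge, F. Krzakala, and L. Zdeborov\'a (2017). Statistical and computational phase transitions in spiked tensor estimation. \emph{ISIT}.
\item Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. \emph{Journal of Econometrics} 168, 244--258.
\item Richard, E., and A. Montanari (2014). A statistical model for tensor PCA. \emph{NeurIPS}.
\item Rudelson, M., and R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability} 18.
\item Sarao Mannelli, S., G. Biroli, C. Cammarota, F. Krzakala, P. Urbani, and L. Zdeborov\'a (2020). Marvels and pitfalls of the Langevin algorithm in noisy high-dimensional inference. \emph{Physical Review X} 10, 011057.
\item Schramm, T., and A. S. Wein (2022). Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics} 50, 1833--1858.
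\item Tabanelli, H., P. Mergny, L. Zdeborov\'a, and F. Krzakala (2025). Computational thresholds in multi-modal learning via the spiked matrix-tensor model. Preprint.
\item Vannieuwenhoven, N., R. Vandebril, and K. Meerbergen (2012). A new truncation strategy for the higher-order singular value decomposition. \emph{SIAM Journal on Scientific Computing} 34, A1027--A1052.
\item Zhang, A., and D. Xia (2018). Tensor SVD: statistical and computational limits. \emph{IEEE Transactions on Information Theory} 64, 7311--7338.
\item Zhou, Y., and Y. Chen (2025). Deflated HeteroPCA: overcoming the curse of ill-conditioning in heteroskedastic PCA. \emph{Annals of Statistics} 53.
\end{list}}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs}

We use the following elementary facts without comment. The norm $\|A^{1/2}MB^{1/2}\|$ is nondecreasing in the positive semidefinite matrices $A$ and $B$. Inversion reverses the semidefinite order, so $F(\Sigma)=I-(I+\Sigma)^{-1}$ is nondecreasing in $\Sigma\succeq0$. Finally, for $J\succeq0$ and $M\succ0$,
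\begin{equation}\label{eq:equiv}
J\preceq\theta M^{-1}\quad\Longleftrightarrow\quad J^{1/2}MJ^{1/2}\preceq\theta I,
\end{equation}
because both sides say that $\|J^{1/2}M^{1/2}\|^2\le\theta$.

\begin{lemma}\label{lem:noise}
Let Assumption~\ref{as:err} hold.
\begin{enumerate}
\item[(i)] Let $U$ be a matrix of distinct entries of $\U$, and let $Z=V_1^\top UV_2$, where $V_i$ is nonrandom with $k_i$ orthonormal columns. With probability at least $1-2e^{-x}$,
\[
\|ZZ^\top-k_2I\|\lesssim\sqrt{k_2(k_1+x)}+k_1+x,\qquad\text{and hence}\qquad\|Z\|^2\lesssim k_1+k_2+x.
\]
\item[(ii)] With probability at least $1-2e^{-N}$, simultaneously for all $j$, all $k$, and all projections $P_l$ of rank at most $k$, we have $\|\U_{(j)}\bigotimes_{l\ne j}P_l\|_{\rm F}^2\lesssim k^{d-1}N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $y$, $\|Z^\top y\|^2$ is a quadratic form in the errors whose matrix is a projection of rank $k_2$. By the Hanson--Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1), it is within $C(\sqrt{k_2x'}+x')$ of $k_2$ with probability at least $1-2e^{-x'}$. Take $x'=x+k_1\log9$ and a union bound over a $1/4$-net to get (i).

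For unit vectors $y_l$, the variable $\langle\U,y_1\circ\dots\circ y_d\rangle$ is sub-Gaussian with bounded parameter. A product of $1/(2d)$-nets has at most $e^{CN}$ points. Hence the supremum over all unit vectors is at most $C\sqrt N$ with probability at least $1-2e^{-N}$. In orthonormal bases of the ranges of the $P_l$, the matrix in (ii) has at most $k^{d-1}$ columns, and this supremum bounds the norm of each.
\end{proof}

The next lemma describes one PCA step at any aspect ratio. It remains informative when the overlap tends to zero.

\begin{lemma}\label{lem:step}
Let $B=\Lambda S+UV\in\R^{n\times m}$, where $U$ is as in Lemma~\ref{lem:noise}, the matrices $\Lambda,S,V$ are nonrandom, $\Lambda$ has at most $R$ orthonormal columns, and $V$ has $m$ orthonormal columns. Let $P$ project on the $R$ leading left singular vectors of $B$. For $1\le\ell\le n$, with probability at least $1-Ce^{-\ell}$,
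\[
\Lambda^\top(I-P)\Lambda\preceq(1+Cn^{-1/2})\Big(I+\frac{c\,SS^\top}{n\sqrt{m\ell}}\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
Put $E=UV$, $J=\Lambda^\top(I-P)\Lambda$, and $\nu=\sqrt{nm\ell}$, so that $\nu/(n\sqrt{m\ell})=n^{-1/2}$. We first note that, for any $W$ with at most $R$ columns,
\begin{equation}\label{eq:det}
BB^\top-BWW^\top B^\top=\theta I+\Delta\quad\Longrightarrow\quad\|(I-P)BW\|^2\le2\|\Delta\|.
\end{equation}
This is trivial if $B$ has rank at most $R$. Otherwise, for a unit vector $x$ with $Px=0$, Weyl's inequality gives
\[
\|W^\top B^\top x\|^2+\theta-\|\Delta\|\le x^\top BB^\top x\le s_{R+1}(B)^2\le\theta+\|\Delta\|.
\]

Suppose that $m\ge n$. Let $W$ be an orthonormal basis of the row space of $S$. By Lemma~\ref{lem:noise}, $\|EW\|^2\lesssim\nu$ and
\[
BB^\top-BWW^\top B^\top=E(I-WW^\top)E^\top=mI+\Delta,\qquad\|\Delta\|\lesssim\nu.
\]
Since $\Lambda SW=BW-EW$, \eqref{eq:det} gives $\|J^{1/2}S\|^2=\|(I-P)\Lambda S\|^2\lesssim\nu$. Together with $J\preceq I$ and \eqref{eq:equiv}, this proves the claim.

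Suppose next that $m<n$. Lemma~\ref{lem:noise} gives $\|\Lambda^\top E\|^2\lesssim m+\ell\lesssim\nu$, $\|E\|^2\le C_0n$, and
\[
B^\top B-B^\top\Lambda\Lambda^\top B=E^\top(I-\Lambda\Lambda^\top)E=nI+\Delta,\qquad\|\Delta\|\lesssim\nu.
\]
Let $P'$ project on the corresponding leading right singular vectors of $B$, and put $\tilde S=\Lambda^\top BP'$. Then $S-\tilde S=\Lambda^\top B(I-P')-\Lambda^\top E$. Applying \eqref{eq:det} to $B^\top$ yields $\|S-\tilde S\|^2\lesssim\nu$, and therefore $SS^\top\preceq2\tilde S\tilde S^\top+C\nu I$. Every vector $BP'y$ lies in the range of $P$, so
\[
x^\top Jx\le\min_y\|\Lambda x-BP'y\|^2\le\min_y\big\{\|x-\tilde Sy\|^2+C_0n\|y\|^2\big\}=x^\top\Big(I+\frac{\tilde S\tilde S^\top}{C_0n}\Big)^{-1}x.
\]
The claim follows because, for $c\le1/(2C_0)$,
\[
I+\frac{c\,SS^\top}{n\sqrt{m\ell}}\preceq(1+Cn^{-1/2})\Big(I+\frac{\tilde S\tilde S^\top}{C_0n}\Big).\qedhere
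\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\ell=2\log N$ and $s^2=C_1L^{d-1}\sqrt\ell$, where $C_1$ is chosen in Step 3. Note that $s=o(t_N)$.

\emph{Step 1: a deterministic recursion.} Set $\Sigma_j^{(0)}=0$ and
\[
Q_j^{(k)}=I-(1-N_j^{-1/2})(I+\Sigma_j^{(k)})^{-1},\qquad
\Sigma_j^{(k+1)}=\frac1{s^2N_j}\G_{(j)}\Big(\bigotimes_{l\ne j}Q_l^{(k)}\Big)\G_{(j)}^\top.
\]
Each $Q^{(k)}$ is an overlap profile, and induction shows that $Q_j^{(k)}$ is nondecreasing in $k$. The product $\prod_j\det Q_j^{(k)}$ lies in $[N^{-dR/2},1]$. By the choice of $L$, it grows by a factor of at most two at some step $1\le k_*\le L$. All eigenvalues of $(Q_j^{(k_*-1)})^{-1}Q_j^{(k_*)}$ are at least one, so $Q_j^{(k_*)}\preceq2Q_j^{(k_*-1)}$ for every $j$.

Put $Q=Q^{(k_*)}$. The matrices $Q_j$ and $\Sigma_j^{(k_*)}$ commute, and $Q_j\succeq F(\Sigma_j^{(k_*)})$. Thus $(Q_j^{-1}-I)\Sigma_j^{(k_*)}\preceq I$. It follows that
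\begin{equation}\label{eq:barrier}
\rho(Q)^2\le2^{d-1}s^2,\qquad Q_j\preceq Q_j^{(L)}.
\end{equation}

\emph{Step 2: the groups.} Let $n_{j,a}$ be the size of group $a$ in mode $j$. Let $\Lambda_{j,a}$ consist of the corresponding rows of $\sqrt L\,\Lambda_j$, and put $\Gamma_{j,a}=\Lambda_{j,a}^\top\Lambda_{j,a}$. This matrix has mean $\Lambda_j^\top\Lambda_j$. By Assumption~\ref{as:load}, each of its entries is a sum of independent terms whose squared ranges add up to at most $2L^2N_j^{-3/4}$. Hoeffding's inequality shows that, outside an event of probability $CL\exp(-cN^{c_0/4}/L^2)$,
\begin{equation}\label{eq:groups}
\frac{N_j}{2L}\le n_{j,a}\le\frac{2N_j}L,\qquad\|\Gamma_{j,a}-I\|\le N_j^{-1/4}\qquad\text{for all }j,a.
\end{equation}
We condition on a partition with these properties.

\emph{Step 3: the algorithm dominates the recursion.} We show by induction on $k$ that, for constants $c_2,C_2$ that depend on neither $k$ nor $C_1$, and for all $j,a$,
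\begin{align}
\Lambda_{j,a}^\top P^{(k)}_{j,a}\Lambda_{j,a}+n_{j,a}^{-1/2}I&\succeq c_2Q_j^{(k)},\label{eq:I1}\\
\Lambda_{j,a}^\top(I-P^{(k)}_{j,a})\Lambda_{j,a}&\preceq C_2(I-Q_j^{(k)}).\label{eq:I2}
\end{align}
Both hold for $k=0$ if $c_2\le1$ and $C_2\ge4$.

Fix a block of round $k$ and a mode $j$, and condition on the earlier rounds. The errors in this block are independent of those rounds. Abbreviate $\Lambda=\Lambda_{j,a_j}$, $\Gamma=\Gamma_{j,a_j}$, $n=n_{j,a_j}$, and $P=P^{(k)}_{j,a_j}$. Given $T$, let $V_l$ be an orthonormal basis of the range of $P^{(k-1)}_{l,a_l}$ for $l\in T$, and let $V_l=I$ otherwise. The algorithm computes the leading left singular vectors of
\[
\Lambda S_T+U\bigotimes_{l\ne j}V_l,\qquad S_T=L^{-d/2}\,\G_{(j)}\bigotimes_{l\ne j}\Lambda_{l,a_l}^\top V_l,
\]
where $U$ is the matricized block of errors. This matrix has $m_T\lesssim\prod_{l\notin T\cup\{j\}}n_{l,a_l}$ columns, since each projection has rank at most $2^{d-1}R$. Put
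\[
\Sigma=\sum_{T:\,m_T\ge1}\frac{S_TS_T^\top}{n\sqrt{m_T\ell}}.
\]
Summing over $T$ amounts to expanding a Kronecker product of sums. By \eqref{eq:groups} and the induction hypothesis \eqref{eq:I1},
\begin{align*}
\Sigma&\succeq\frac c{L^dn\sqrt\ell}\,\G_{(j)}\bigotimes_{l\ne j}\Big(\Lambda_{l,a_l}^\top P^{(k-1)}_{l,a_l}\Lambda_{l,a_l}+n_{l,a_l}^{-1/2}\Gamma_{l,a_l}\Big)\G_{(j)}^\top\\
&\succeq\frac{c\,c_2^{d-1}}{L^{d-1}N_j\sqrt\ell}\,\G_{(j)}\Big(\bigotimes_{l\ne j}Q_l^{(k-1)}\Big)\G_{(j)}^\top\succeq\Sigma_j^{(k)},
\end{align*}
provided that $C_1$ is large enough in terms of $c_2$.

For each $T$, apply Lemma~\ref{lem:step} with the orthonormal matrix $\Lambda\Gamma^{-1/2}$ and the signal $\Gamma^{1/2}S_T$. Each conclusion remains true for the larger projection $P$. In the second form of \eqref{eq:equiv}, these inequalities can be averaged over $T$. Returning to the first form and multiplying on both sides by $\Gamma^{1/2}$ gives
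\begin{equation}\label{eq:combined}
\Lambda^\top(I-P)\Lambda\preceq(1+Cn^{-1/2})(\Gamma^{-1}+c\Sigma)^{-1}.
\end{equation}
Here $c\le1/2$ and $C$ depend only on $d$ and the constants of Lemma~\ref{lem:step}. The right side is at most a constant times $(I+\Sigma_j^{(k)})^{-1}$, which proves \eqref{eq:I2}.

Next subtract \eqref{eq:combined} from $\Gamma$. By the Woodbury identity and $c\Gamma\preceq I$,
\[
\Lambda^\top P\Lambda+Cn^{-1/2}I\succeq c\,\Gamma\Sigma^{1/2}(I+c\,\Sigma^{1/2}\Gamma\Sigma^{1/2})^{-1}\Sigma^{1/2}\Gamma\succeq c\,\Gamma F(\Sigma)\Gamma.
\]
Since $0\preceq F(\Sigma)\preceq I$ and $\|\Gamma-I\|^2\le n^{-1/2}$, we also have
\[
Q_j^{(k)}\preceq F(\Sigma)+n^{-1/2}I\preceq2\Gamma F(\Sigma)\Gamma+3n^{-1/2}I.
\]
This proves \eqref{eq:I1}. The constants $c_2,C_2$ come only from \eqref{eq:combined}, so they do not deteriorate along the induction. All applications of Lemma~\ref{lem:step} succeed outside an event of probability $CL^2N^{-2}$.

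\emph{Step 4: the error.} Average \eqref{eq:I2} over $a$ at $k=L$, and use \eqref{eq:barrier}, to get
\begin{equation}\label{eq:final}
\Lambda_j^\top(I-\hat P_j)\Lambda_j\preceq C_2(I-Q_j).
\end{equation}
The ranks of the $\hat P_j$ are $O(L)$, so Lemma~\ref{lem:noise}(ii) gives
\[
\|\hat\X-\X\|_{\rm F}^2\le\sum_j\|(I-\hat P_j)\X_{(j)}\|_{\rm F}^2+CL^{d-1}N\lesssim\sum_j\|(I-Q_j)^{1/2}\G_{(j)}\|_{\rm F}^2+s^2N.
\]
Split $\G_{(j)}$ into $\G_{(j)}\bigotimes_{l\ne j}\Pi_l$ and a remainder, whose squared Frobenius norm is at most $h(Q)$. Since $\Pi_l\preceq2Q_l$ and $I-Q_j\preceq Q_j^{-1}-I$,
\[
\|(I-Q_j)^{1/2}\G_{(j)}\|_{\rm F}^2\le2^{d-1}R\,\rho(Q)^2N_j+h(Q).
\]
Finally, $\rho(Q)\le t_N$ by \eqref{eq:barrier}, so $h(Q)\le H(t_N)$. The excluded events have total probability at most $1/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:als}]
We work on the event of the preceding proof. By \eqref{eq:barrier}, $\rho(Q)<\kappa$, so $h(Q)=0$. The last display of that proof and \eqref{eq:final} then give $\|(I-\hat P_j)\Lambda_j\|^2\lesssim s^2N/\delta^2$. Proposition~\ref{prop:bounds} gives $\delta\gtrsim t_N\sqrt N$, so this bound is $o(1)$.

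Consider any projections $P_l$ of rank at most $k$ with $\Lambda_l^\top P_l\Lambda_l\succeq I/2$. Write $\Y_{(j)}\bigotimes_{l\ne j}P_l=A+E$ for the signal and error parts. Then $A$ has rank $R_j$, and
\[
AA^\top\succeq2^{1-d}\Lambda_j\G_{(j)}\G_{(j)}^\top\Lambda_j^\top,\qquad\|E\|^2\lesssim k^{d-1}N.
\]
For $P_l=\hat P_l$ we have $k\lesssim\log N$. The threshold that defines $\hat R_j$ is then of larger order than $\|E\|$ and of smaller order than $s_{R_j}(A)\gtrsim\delta$. Weyl's inequality gives $\hat R_j=R_j$.

If $P_j'$ results from an ALS step, then $\|(I-P_j')A\|\le s_{R_j+1}(A+E)+\|E\|\le2\|E\|$. Hence
\[
\delta^2\|(I-P_j')\Lambda_j\|^2\le\|(I-P_j')\Lambda_j\G_{(j)}\|^2\lesssim k^{d-1}N.
\]
After the first step, $\|(I-P_j')\Lambda_j\|=o(1)$, so the display applies to the second step with $k=R$. It gives
\[
\|\tilde P_j-P_{\Lambda_j}\|_{\rm F}^2=2\|(I-\tilde P_j)P_{\Lambda_j}\|_{\rm F}^2\lesssim N/\delta^2,\qquad\|(I-\tilde P_j)\X_{(j)}\|_{\rm F}^2\lesssim N.
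\]
Summing the last bound over $j$ and using Lemma~\ref{lem:noise}(ii) proves the claim about $\tilde\X$.
\end{proof}

The lower bound rests on Theorem 2.2 of Schramm and Wein (2022), which we restate using ordered tuples of indices.

\begin{lemma}[Schramm and Wein]\label{lem:sw}
Let $(x,X)\in\R\times\R^p$ have finite moments of all orders, and let $Y=X+U$ with $U\sim N(0,I_p)$ independent of $(x,X)$. For every polynomial $f$ of degree at most $D$,
\[
\E(f(Y)-x)^2\ge\mathrm{Var}(x)-\sum_{m=1}^D\frac1{m!}\sum_{i_1,\dots,i_m}\cum(x,X_{i_1},\dots,X_{i_m})^2,
\]
where $\cum$ is the joint cumulant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The law of $\Lambda_j$ is invariant under rotations of $\R^{R_j}$. After rotating the core, we may assume that $Q_j=\mathrm{diag}(q_{j,1},\dots,q_{j,R_j})$. Call the column $\lambda_{j,r}$ of $\Lambda_j$ hidden if $q_{j,r}\le1/2$, and visible otherwise. Write
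\[
\X=\sum_{\mathbf r}g_{\mathbf r}\lambda_{\mathbf r},\qquad\lambda_{\mathbf r}=\lambda_{1,r_1}\circ\dots\circ\lambda_{d,r_d}.
\]
We condition on the visible columns, on the event that their Gram matrix in each mode is within $1/(8d)$ of the identity in operator norm. This event has probability tending to one. Until Step 3 is complete, all moments are conditional.

\emph{Step 1: the entries of the core.} Put $\rho=\rho(Q)$. Let $w_{\mathbf r}$ be $g_{\mathbf r}^2$ times the product of $q_{l,r_l}$ over the hidden columns of $\lambda_{\mathbf r}$. An entry of a matrix is bounded by its operator norm, so
\[
g_{\mathbf r}^2(q_{j,r_j}^{-1}-1)\prod_{l\ne j}q_{l,r_l}\le\rho^2N_j.
\]
Hidden columns have $q^{-1}-1\ge1/(2q)$, and visible ones have $q>1/2$. Therefore
\begin{equation}\label{eq:node}
w_{\mathbf r}\le2^d\rho^2N_jq_{j,r_j}^2\qquad\text{whenever $\lambda_{j,r_j}$ is hidden.}
\end{equation}

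\emph{Step 2: the cumulants.} For a random array $\xi$, put
\[
\mathcal E(\xi)=\sum_{m=1}^D\frac1{m!}\|\cum(\xi,\X,\dots,\X)\|_{\rm F}^2,
\]
where $\X$ appears $m$ times and the cumulants of all entries are collected in one array. The map $\sqrt{\mathcal E}$ is a seminorm. We claim that, for small enough $c_*$,
\begin{equation}\label{eq:explained}
\mathcal E(\xi)\le C\rho^2\qquad\text{if $\xi=\lambda_{\mathbf r}$ or $\xi=\lambda_{j,r}\lambda_{j,r}^\top$.}
\end{equation}

By multilinearity, the $m$th cumulant is a sum of at most $R^{dm}$ terms of the form
\[
A=g_{\mathbf r_1}\cdots g_{\mathbf r_m}\,\cum(\xi,\lambda_{\mathbf r_1},\dots,\lambda_{\mathbf r_m}).
\]
Fix one term. Regard its arguments as nodes $0,1,\dots,m$, with one leg for each occurrence of a hidden column. A joint cumulant of products of centered Gaussian variables is the sum of the products of covariances over all pairings that connect the nodes (Leonov and Shiryaev, 1959). Here a pair must join two occurrences of the same column $\lambda_{j,r}$, and it contributes the matrix $I_{N_j}/N_j$. Thus, up to the order of its indices, $A$ is the outer product of the visible columns with $g_{\mathbf r_1}\cdots g_{\mathbf r_m}\sum_\pi T_\pi$. The sum is over connected pairings $\pi$, and $T_\pi$ is the outer product of the matrices $I_{N_j}/N_j$ over the pairs.

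If there is no connected pairing, then $A=0$. Otherwise all pairings have the same number $m+e$ of pairs, where $e\ge0$ and $m+e\le dm$. We need three estimates.

First, give a pair with column $\lambda_{j,r}$ the weight $\omega=N_jq_{j,r}^2$. The assumed floor on $Q$ says that $\omega\ge D$. Since $\|I_{N_j}/N_j\|_{\rm F}^2=1/N_j=q_{j,r}^2/\omega$, and the legs of node $0$ carry factors $q\le1$,
\[
g_{\mathbf r_1}^2\cdots g_{\mathbf r_m}^2\|T_\pi\|_{\rm F}^2\le\frac{w_{\mathbf r_1}\cdots w_{\mathbf r_m}}{\prod_{\text{pairs}}\omega}\le(2^d\rho^2)^mD^{-e}.
\]
For the last inequality, take a spanning tree rooted at node $0$. Apply \eqref{eq:node} at each node $i\ge1$ with the pair that joins it to its parent, and use $\omega\ge D$ for the other $e$ pairs.

Second, the number of pairings is at most $(2dm)^{m+e}\le C^mm!\,D^e$.

Third, $\|\sum_\pi T_\pi\|_{\rm F}^2\le2^{dm}\sum_\pi\|T_\pi\|_{\rm F}^2$. To see this, consider all pairings of the $2k$ occurrences of one column in mode $j$. The Gram matrix of their normalized arrays has nonnegative entries. By Wick's formula, each of its row sums equals
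\[
N_j^{-k}\,\E\|z\|^{2k}=\prod_{i=0}^{k-1}(1+2i/N_j)\le2^k,\qquad z\sim N(0,I_{N_j}),
\]
where we used $2k-2\le m\le N_j$. Its operator norm is thus at most $2^k$. The Gram matrix of the normalized $T_\pi$ is a principal submatrix of the Kronecker product of these matrices over the hidden columns. Its norm is therefore at most $2^{m+e}\le2^{dm}$.

The visible columns contribute a factor of at most $C^m$. The three estimates give $\|A\|_{\rm F}^2\le m!\,(C\rho^2)^m$. The triangle inequality over the terms $A$ yields $\mathcal E(\xi)\le\sum_{m\ge1}(CR^{2d}\rho^2)^m$, which proves \eqref{eq:explained}.

\emph{Step 3: the two targets.} Group the terms of $\X$ by their set of hidden columns. The group with no hidden column is constant. The other groups have mean zero and are orthogonal in $L^2$, because in the product of two distinct groups some hidden column occurs exactly once. Since $\E\|\lambda_{j,r}\|^2=1$ for hidden columns,
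\[
\E\|\X-\E\X\|_{\rm F}^2\ge\Big(1-\frac1{8d}\Big)^dh(Q)\ge\frac78h(Q).
\]
By \eqref{eq:explained} and the triangle and Cauchy--Schwarz inequalities, $\mathcal E(\X)\le C\rho^2h(Q)$. Similarly, each hidden column of $\Lambda_j$ contributes $1+1/N_j$ to the total variance of $\Lambda_j\Lambda_j^\top$, while $\mathcal E(\Lambda_j\Lambda_j^\top)\le C\rho^2$. Apply Lemma~\ref{lem:sw} to each entry of the target. For small $c_*$, the conditional mean squared errors are at least $\frac34h(Q)$ and $\frac34$, respectively. Averaging over the visible columns proves the first statement.

\emph{Step 4: arbitrary profiles.} Given any overlap profile, replace each eigenvalue $q$ of $Q_j$ by $\max\{q,\sqrt{D/N_j}\}$, and call the result $Q'$. The hidden eigenspaces do not change, because $\sqrt{D/N_j}\le1/2$. Moreover $Q_j\preceq Q_j'\preceq\sqrt D\,Q_j$, so $\rho(Q')\le D^{(d-1)/4}\rho(Q)$. The remaining statements follow from the first one applied to $Q'$.
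\end{proof}

Both propositions use the following observation. Let $Q$ be an overlap profile, and let $v_1,\dots,v_d$ be unit vectors with $\G_{(j)}\bigotimes_{l\ne j}v_l=g\,v_j$ for every $j$. Put $p_j=v_j^\top Q_j^{-1}v_j\in[1,\sqrt{N_j}]$. The Cauchy--Schwarz inequality gives $Q_l\succeq v_lv_l^\top/p_l$, and hence
\begin{equation}\label{eq:scalar}
g^2(p_j-1)\le\rho(Q)^2N_j\prod_{l\ne j}p_l,\qquad1\le j\le d.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
The profile $Q_j=N_j^{-1/2}I$ gives $\kappa\lesssim\|\G\|_{\rm F}/N^{d/4}\lesssim\sigma_*/N^{d/4}$. Next choose a mode $j$ and a unit vector $x$ with $\|x^\top\G_{(j)}\|=\delta$. The profile with $Q_j=I-xx^\top/2$ and $Q_l=I$ for $l\ne j$ gives $\kappa\le\delta/\sqrt{N_j}$.

For the lower bound, let $Q$ attain $\kappa$. We may assume that $\kappa\le\epsilon\sigma_*/N^{d/4}$ for a small constant $\epsilon$, since otherwise there is nothing to prove. By their first-order conditions, the maximizers $v_j$ satisfy \eqref{eq:scalar} with $g=\sigma_*$. For $p=\max_jp_j\le\sqrt N$, this gives
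\[
p-1\le\epsilon^2N^{1-d/2}p^{d-1}\le\epsilon^2p.
\]
Thus $p\le2$, and $Q_l\succeq v_lv_l^\top/2$ for all $l$. Let $q\in[N^{-1/2},1/2]$ be the smallest eigenvalue among all the $Q_l$, attained in mode $j$. Choose $S\ni j$ with $|S|=m$ and $s_{R_j}(\G^S_{(j)})\ge\mu_m$. Use $Q_l\succeq qI$ for $l\in S$ and $Q_l\succeq v_lv_l^\top/2$ for $l\notin S$ to obtain
\[
\kappa^2N_j\ge(q^{-1}-1)\,q^{m-1}2^{m-d}\mu_m^2\gtrsim q^{m-2}\mu_m^2\ge N^{1-m/2}\mu_m^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Take $Q_1=\mathrm{diag}(1,a/b)$ and $Q_2=Q_3=\mathrm{diag}(1,1,N^{-1/2})$. This is an overlap profile with hidden eigenvectors. Since $b^2/N\le a^2$,
\[
\rho(Q)^2\le\frac1N\max\Big\{\frac ba\Big(a^2+\frac{b^2}N\Big),\ ab\Big\}\le\frac{2ab}N.
\]

Conversely, let $Q$ be any profile with $\rho(Q)^2N\le ab/4$, and put $p_{j,r}=(Q_j^{-1})_{rr}$. Any two nonzero entries of $\G$ differ in at least two indices, so \eqref{eq:scalar} applies to each of them with coordinate vectors. The entries $\sigma_1$ and $\sigma_2$ show that $p_{1,1}$, $p_{2,1}$, $p_{2,2}$, $p_{3,1}$, and $p_{3,2}$ are all $1+o(1)$. The entry $a$, in mode one, then gives $p_{1,2}\le3b/(4a)$. With $p=\max\{p_{2,3},p_{3,3}\}$, the entry $b$ in modes two and three gives
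\[
b^2(p-1)\le\frac{ab}4\cdot\frac{3b}{4a}\,p,
\]
so $p\le16/13$. Finally, the entry $b$ in mode one gives $p_{1,2}=1+o(1)$. Hence $\mathrm{tr}(Q_j^{-1}-I)<1$ for every $j$, and $Q$ has no hidden eigenvector. This proves that $\kappa^2\ge ab/(4N)$.
\end{proof}

\end{document}
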